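# A Vertex Argument for Monotone Bézier Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordered control points make Bézier distributions easy to fit. Leiva, Medaglia, and Zuluaga (2026) justified this restriction by showing that every Bézier distribution is within $\kappa/(8n)$ of one of degree $n$ with ordered control points, where $\kappa$ bounds the second derivatives of the original curve. Their proof, like the standard proofs of the underlying Bernstein estimate, rests on three binomial moment identities. This paper proves the full theorem, with the same control points and constant, without these identities and without a Taylor expansion. We extend the difference between the error and its claimed bound to a function on the unit cube. That function vanishes at the vertices and is convex in each variable, so it is nowhere positive.

## 1. Introduction

Bézier distributions, due to Wagner and Wilson (1993), model a bounded random variable by drawing its cumulative distribution function (cdf) as a Bézier curve. Requiring the curve to be a cdf imposes infinitely many constraints on its control points, whereas requiring the control points to be ordered imposes finitely many. The main theorem of Leiva et al. (2026, Theorem 1) states that the second requirement costs an error of only $\mathcal O(1/n)$ in degree $n$. It supports the restriction on which their fitting algorithms are built.

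The estimate behind that theorem is classical. Bernstein (1912) introduced the approximating polynomials, Voronovskaya (1932) identified the $1/n$ order of their error for smooth functions, and Aramă (1960) and Stancu (1963) studied exact forms of the remainder; see also Lorentz (1953). The shortest proofs we know combine the mean and variance of the binomial distribution with Taylor's formula or with Jensen's inequality. The same moments drive recent elementary treatments of Bernstein approximation (Konstantopoulos et al. 2016, Cui and Pillichshammer 2023).

In this paper we replace the moment calculation by a maximization over a cube. The proof computes one second derivative and uses one analytic fact: a function on $[0,1]$ with nonnegative second derivative attains its maximum at an endpoint.

The tools are borrowed. The extension of a Bézier curve to the cube is its *blossom* (Ramshaw 1989), which Feng and Kozak (1996) used to shorten other proofs about the Bernstein–Bézier form. The quadratic correction comes from the $\alpha$BB method of global optimization (Maranas and Floudas 1994). Its coordinatewise use, and the resulting reduction to vertices, belong to the theory of edge-concave functions (Tardella 2004, Hasan 2018). The closest earlier result is the error bound for multilinear interpolation (see, e.g., Weiser and Zarantonello 1988), of which our inequality on the cube is a pointwise instance. Our contribution is to combine these ideas into a direct proof of the theorem, a combination we have not seen elsewhere. None of the cited results is assumed.

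Section 2 fixes the notation, and Section 3 states the theorem and explains the argument. Section 4 compares it with earlier proofs, and Section 5 concludes. Appendix A gives a numerical example, and Appendix B contains the complete proofs.

## 2. Bézier distribution

We follow the notation of Leiva et al. (2026). Write $B_{n,i}(t)=\binom ni t^i(1-t)^{n-i}$. Control points $(x_i,z_i)$, $i=0,\ldots,n$, generate the curve with coordinates

$$
P_x(t;n,\mathbf x)=\sum_{i=0}^n B_{n,i}(t)\,x_i,\qquad P_z(t;n,\mathbf z)=\sum_{i=0}^n B_{n,i}(t)\,z_i,\qquad t\in[0,1].
$$

Setting $t=0$ and $t=1$ shows that the curve starts at $(x_0,z_0)$ and ends at $(x_n,z_n)$.

Fix a support $[a,b]$ with $a<b$. In the fitting problem, $a$ and $b$ are the smallest and largest observations. Among the control points with $(x_0,z_0)=(a,0)$ and $(x_n,z_n)=(b,1)$, we distinguish two sets:

- $\mathcal S_n$ consists of those with $P_x'>0$ on $(0,1)$ and $P_z'\ge0$ on $[0,1]$. Their curves are the Bézier cdfs of degree $n$.
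- $\mathcal C_n$ consists of those with $x_0\le\cdots\le x_n$ and $z_0\le\cdots\le z_n$.

## 3. The monotone restriction

Theorem 1 says that sampling a Bézier cdf at equally spaced parameters gives ordered control points whose curve stays close to the original.

**Theorem 1** (Leiva et al. 2026). *Take $(\tilde{\mathbf x},\tilde{\mathbf z})\in\mathcal S_{\tilde n}$, with curve $\tilde{\mathbf P}=(\tilde P_x,\tilde P_z)$, and put $\kappa=\max(\|\tilde P_x''\|_\infty,\|\tilde P_z''\|_\infty)$, the norms being taken over $[0,1]$. Given $n\ge1$, let $\mathbf P$ be the curve with control points*

$$
(x_i,z_i)=\tilde{\mathbf P}(i/n),\qquad i=0,\ldots,n.
$$

*These control points belong to $\mathcal C_n$, and for every $t\in[0,1]$,*

$$
\bigl\|\mathbf P(t)-\tilde{\mathbf P}(t)\bigr\|_\infty\le\frac{\kappa\,t(1-t)}{2n}\le\frac{\kappa}{8n}.\tag{1}
$$

*Proof.* See Appendix B.

### 3.1. Maximizing over the cube

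When $n=1$, the curve $\mathbf P$ is a chord, so it disappears after two differentiations. In each coordinate, the signed error minus $\kappa t(1-t)/2$ is then convex and zero at both endpoints, which proves (1).

For general $n$, we give each of the $n$ linear factors in $t^i(1-t)^{n-i}$ its own variable, and evaluate $\tilde{\mathbf P}$ at the average of these variables. The approximating curve is now affine in each variable, so the argument for $n=1$ applies to one variable at a time. Averaging divides each second derivative by $n^2$, and there are $n$ variables. This accounts for the rate $1/n$.

### 3.2. The equality case

The same argument recovers the classical formula for quadratics. It is not used in proving Theorem 1.

**Proposition 1.** *If $f$ is a polynomial with constant second derivative $c$, then for all $n\ge1$ and $t\in[0,1]$,*

$$
\sum_{i=0}^nB_{n,i}(t)f(i/n)-f(t)=\frac{c\,t(1-t)}{2n}.
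$$

*Proof.* See Appendix B.

**Example 1.** The control points $(0,0),(\tfrac12,0),(1,1)$ generate the cdf $\tilde{\mathbf P}(t)=(t,t^2)$ on $[0,1]$, for which $\kappa=2$. By Proposition 1, the error in the $z$-coordinate at $t=\tfrac12$ is $1/(4n)=\kappa/(8n)$. Thus (1) is attained for every $n$.

## 4. A note on earlier proofs

Let $f$ be a coordinate of $\tilde{\mathbf P}$ or its negative. Both standard proofs begin with the identities

$$
\sum_{i=0}^n B_{n,i}(t)=1,\qquad
\sum_{i=0}^n \bigl(\tfrac in-t\bigr)B_{n,i}(t)=0,\qquad
\sum_{i=0}^n \bigl(\tfrac in-t\bigr)^2B_{n,i}(t)=\frac{t(1-t)}n.\tag{2}
$$

These need their own derivation, for instance by differentiating the binomial formula twice or by computing the mean and variance of a sum of independent Bernoulli variables.

The Taylor proof, which Leiva et al. (2026) use, expands each $f(i/n)$ about $t$, bounds the remainders, and sums them by means of (2). The Jensen proof uses the first two identities to apply Jensen's inequality to the convex function $\kappa s^2/2-f(s)$, and then needs the third to evaluate the quadratic term.

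Each therefore has two stages. The identities (2), which are equivalent to Proposition 1, settle the quadratic case and supply the factor $1/n$. A comparison then transfers the result to $f$. The vertex argument removes the first stage altogether, and its comparison involves only the two endpoints of an interval. Table 1 lists what each proof requires.

| | Taylor proof | Jensen proof | Vertex argument |
|---|---|---|---|
| Moment identities | three | three | none |
| Calculus | Taylor's formula with remainder | $g''\ge0$ implies convexity | $g''\ge0$ implies convexity |
| Comparison | weighted sum of $n+1$ remainder bounds | Jensen's inequality for $n+1$ points | $g(s)\le\max\{g(0),g(1)\}$ in each variable |

*Table 1: Ingredients of the three proofs.*

In exchange, the vertex argument uses an auxiliary function of $n$ variables. The only fact it needs about binomial coefficients is that $\binom ni$ counts the vectors in $\{0,1\}^n$ with $i$ ones. It does not even use that the Bernstein polynomials sum to one.

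## 5. Concluding remarks

The approximation guarantee for ordered control points follows from the fact that a function convex in each variable attains its maximum over a cube at a vertex. The argument gives the sharp constant in every degree, and the binomial moments become a by-product. Since the control points and the bound are unchanged, the mean squared error guarantee of Leiva et al. (2026, Corollary 1) follows as in their paper. The proof of (1) also applies without change to any twice continuously differentiable curve.

## Appendix A. Example of the vertex argument

Example 1 of Leiva et al. (2026) has $z$-coordinate $f(s)=\tfrac12+4(s-\tfrac12)^3$ and $\kappa=12$. For $n=2$, the sampled values are $0,\tfrac12,1$, and the function $G$ of Appendix B is

$$
G(u_1,u_2)=\frac{u_1+u_2}2-f\Bigl(\frac{u_1+u_2}2\Bigr)-\frac32\bigl[u_1(1-u_1)+u_2(1-u_2)\bigr].
$$

At $t=\tfrac34$, the signed error minus its pointwise bound is $G(\tfrac34,\tfrac34)$. Moving first $u_1$ and then $u_2$ to a best endpoint gives

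$$
G(\tfrac34,\tfrac34)=-\tfrac38\;\le\;G(1,\tfrac34)=-\tfrac{15}{128}\;\le\;G(1,1)=0.
$$

## Appendix B. Proofs

*Proof of Theorem 1.* The curve $\tilde{\mathbf P}$ runs from $(a,0)$ to $(b,1)$ and both its coordinates are nondecreasing. Hence the sampled control points belong to $\mathcal C_n$.

Let $f$ be any of $\pm\tilde P_x,\pm\tilde P_z$, so that $f''\le\kappa$ on $[0,1]$. For $\mathbf u\in[0,1]^n$, write $\bar u=(u_1+\cdots+u_n)/n$ and define

$$
G(\mathbf u)=\sum_{\mathbf v\in\{0,1\}^n}\Bigl[f(\bar v)\prod_{j:\,v_j=1}u_j\prod_{j:\,v_j=0}(1-u_j)\Bigr]\;-\;f(\bar u)\;-\;\frac{\kappa}{2n^2}\sum_{j=1}^nu_j(1-u_j).\tag{3}
$$

At a vertex $\mathbf u\in\{0,1\}^n$, the first sum reduces to its term $\mathbf v=\mathbf u$, which equals $f(\bar u)$, and the last sum vanishes. So $G=0$ at every vertex.

The first sum is affine in each $u_j$, and therefore

$$
\frac{\partial^2G}{\partial u_j^2}=\frac{\kappa-f''(\bar u)}{n^2}\ge0.
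$$

Thus any one variable can be moved to a suitable endpoint, $0$ or $1$, without decreasing $G$. Doing so for $u_1,\ldots,u_n$ in turn ends at a vertex, so $G\le0$ on the whole cube.

Now take $\mathbf u=(t,\ldots,t)$. Since $\binom ni$ vectors $\mathbf v$ have exactly $i$ ones, the inequality $G(\mathbf u)\le0$ reads

$$
\sum_{i=0}^nB_{n,i}(t)f(i/n)-f(t)\le\frac{\kappa\,t(1-t)}{2n}.
$$

The four choices of $f$, together with $t(1-t)\le\tfrac14$, give (1). $\square$

*Proof of Proposition 1.* Define $G$ by (3), with $c$ in place of $\kappa$. It again vanishes at the vertices, and now $\partial^2G/\partial u_j^2=0$ for every $j$. The preceding argument applies to both $G$ and $-G$, so $G=0$ on the cube. Evaluating at $(t,\ldots,t)$ gives the formula. $\square$
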